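# A Short Analysis of Three Information-Based Selection Criteria in a Gaussian Generative Tree Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Łazęcka and Mielniczuk studied the order in which the criteria CMI, JMI and CIFE, evaluated exactly, select predictors in a Gaussian tree model with a balanced binary response and a decay parameter $0<\gamma\le1$. We give a short proof of their results for CMI and JMI, of their result for CIFE with $\gamma=1$, and of their entropy formula for an equal mixture of two Gaussians with a common covariance matrix. The proof uses no differentiation, change of variables or numerical evaluation. Their remaining claim, that CIFE selects in the correct order for every $\gamma<1$, was inferred from plots and is false. We show separately that it holds for all numbers of predictors exactly when $\gamma\le\gamma_*$, where $3/4\le\gamma_*^2\le4/5$.

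**Keywords:** conditional mutual information; CMI; JMI; CIFE; Gaussian mixture; generative tree model; variable selection

## 1. Introduction

This paper concerns greedy variable selection by Conditional Mutual Information (CMI) and by two substitutes for it, Joint Mutual Information (JMI) and Conditional Infomax Feature Extraction (CIFE). Łazęcka and Mielniczuk [1] compared the three in a tree model adapted from Reference [2]; for broader comparisons, see References [3,4]. Their main result is that CMI selects the active predictors in the correct order, whereas JMI and CIFE can each prefer a redundant predictor to an active one. It consists of several claims in Section 4 of Reference [1] and rests on three theorems and a lemma about Gaussian mixtures. We prove these auxiliary statements as well.

The original argument computes the entropy of a mixture by a rotation and a rescaling. It then differentiates under the integral sign and rearranges the result, to show that the univariate entropy studied in Reference [5] is increasing. The analysis of CIFE also uses two numerically evaluated constants. An alternative route to the required inequalities is the derivative formula of Guo, Shamai and Verdú [6], which needs an analytic proof of its own.

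We replace these steps by two observations. First, the law of the posterior odds depends on a single additive parameter. Second, the first and second differences of information in this parameter are, up to sign, conditional mutual informations of correlated variables, so they cannot vanish.

The ingredients have precedents. Reduction to the likelihood ratio is classical. Monotonicity and concavity of information in the signal-to-noise ratio are known, and splitting a Gaussian observation into independent parts is the idea of the incremental channel in Reference [6]. The diminishing returns inequality for conditionally independent observations appears in Krause and Guestrin [7]. Our simplification consists in proving a strict form of this inequality by a covariance and noting that the selection results follow directly from it.

One claim of Reference [1] cannot be proved as stated: CIFE does not select in the correct order for all $0<\gamma<1$. We disprove it and find the exact range in which it holds. Only the determination of this range uses calculus.

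Section 2 fixes notation and Section 3 treats Gaussian mixtures. Sections 4.1–4.4 state and prove the main theorem, and Section 4.5 contains the correction. Section 5 summarizes the results.

## 2. Preliminaries

### 2.1. Measures of Information

Logarithms are natural. We write $H$ for entropy or differential entropy, and
$$I(X,Y|Z)=H(X|Z)-H(X|Y,Z)$$
for conditional mutual information. We use the following textbook facts (see Reference [8], Chapters 2 and 8):

- $I(X,Y|Z)$ is symmetric in $X,Y$ and nonnegative. It vanishes exactly when $X$ and $Y$ are independent given $Z$.
- The chain rule states that $I((X,Z),Y)=I(Z,Y)+I(X,Y|Z)$.
- A normal vector in $\mathbb R^d$ with covariance matrix $\Sigma$ has entropy $\frac d2\log(2\pi e)+\frac12\log\det\Sigma$, the largest possible for this covariance matrix.

### 2.2. Selection by CMI, JMI and CIFE

Each procedure starts with the predictor $Z$ maximizing $I(Z,Y)$. Given the set $S$ selected so far, it then adds the remaining predictor with the largest score. Ties go to the predictor listed first. The scores are (see References [9,10] for the last two)
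$$
\begin{aligned}
CMI(Z|S)&=I(Z,Y|S),\\
JMI(Z|S)&=\frac1{|S|}\sum_{T\in S}I(Z,Y|T),\\
CIFE(Z|S)&=I(Z,Y)-\sum_{T\in S}\big[I(Z,Y)-I(Z,Y|T)\big].
\end{aligned}\tag{1}
$$
As in Reference [1], these are exact population values. *Stopped CIFE* terminates as soon as no candidate has a positive score. Its Positive Selection Rate (PSR) is the fraction of the active predictors that it selects.

## 3. Auxiliary Results: Information in a Gaussian Observation

Throughout, $Y\sim\mathrm{Bern}(1/2)$, and $N\sim\mathcal N(0,1)$ is independent of $Y$. Call $X\in\mathbb R^d$ an *observation of strength $s$* if
$$X|Y\sim\mathcal N(Y\mu,\Sigma),\qquad s=\mu^T\Sigma^{-1}\mu,$$
with $\Sigma$ positive definite. When observations that are independent given $Y$ are joined into one vector, their strengths add, since $\Sigma$ is then block diagonal.

Let $h(a)$ be the entropy of $\frac12\mathcal N(0,1)+\frac12\mathcal N(a,1)$, and put
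$$f(s)=I(\sqrt s\,Y+N,\,Y)=h(\sqrt s)-\tfrac12\log(2\pi e),\qquad g(s,t)=f(s+t)-f(s).$$
The following statement contains Theorems 1–3 of Reference [1].

**Theorem 1.** *An observation $X\in\mathbb R^d$ of strength $s$ satisfies*
$$I(X,Y)=f(s),\qquad H(X)=h(\sqrt s)+\tfrac{d-1}2\log(2\pi e)+\tfrac12\log\det\Sigma.$$

**Proof.** By Bayes' formula, the log odds of $Y=1$ given $X$ equal $L=\mu^T\Sigma^{-1}X-s/2$. Hence $H(Y|X)$ is the expected binary entropy of $1/(1+e^{-L})$. As $L|Y\sim\mathcal N(sY-s/2,\,s)$, the quantity $I(X,Y)=\log2-H(Y|X)$ depends only on $s$, and so equals $f(s)$. Adding the normal entropy $H(X|Y)$ gives $H(X)$. □

By the chain rule, observations $U,V$ of strengths $s,t$ that are independent given $Y$ therefore satisfy
$$g(s,t)=I(V,Y|U)=H(V|U)-H(V|Y).\tag{2}$$

**Lemma 1.** *For $t>0$, the function $s\mapsto g(s,t)$ is positive and strictly decreasing on $[0,\infty)$, and $g(0,t)=f(t)\le t/8$. In particular, $f$, $h$ and $g(s,\cdot)$ are strictly increasing on $[0,\infty)$.*

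**Proof.** Let $u>0$. Form $U,V,V'$ by adding independent standard normal noises to $\sqrt s\,Y$, $\sqrt t\,Y$, $\sqrt u\,Y$. Applying (2) to $U$ and to $(U,V')$ gives
$$g(s,t)=I(V,Y|U),\qquad g(s,t)-g(s+u,t)=I(V,V'|U).$$
Both quantities are positive, because both pairs are correlated given $U$:
$$\operatorname{Cov}(V,Y|U)=\sqrt t\,\operatorname{Var}(Y|U),\qquad \operatorname{Cov}(V,V'|U)=\sqrt{tu}\,\operatorname{Var}(Y|U).$$
Here $\operatorname{Var}(Y|U)>0$, as the log odds are finite. Finally, $\operatorname{Var}V=1+t/4$, so $f(t)\le\frac12\log(1+t/4)\le t/8$. □

## 4. Main Results: Order of Selection in the Generative Tree Model

### 4.1. The Model and Its Scores

For $k\ge1$ and $0<\gamma\le1$, the model $\mathcal M_{k,\gamma}$ has predictors
$$X_i=\gamma^{i-1}Y+\varepsilon_i\quad(1\le i\le k+1),\qquad W=X_1+\varepsilon_{k+2},$$
where the $\varepsilon_i$ are standard normal and independent of each other and of $Y$. The $X_i$ are *active*. The predictor $W$, denoted $X_1^{(1)}$ in Reference [1], is redundant. We list the predictors as $X_1,\dots,X_{k+1},W$ and call this the *correct order*.

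The strength of $X_i$ is $s_i=\gamma^{2(i-1)}$ and that of $W$ is $1/2$, so every procedure starts with $X_1$. Any two predictors other than the pair $X_1,W$ are independent given $Y$. Moreover, $W$ is independent of $Y$ given any set of active predictors containing $X_1$. Put
$$r(s,t)=f(t)-g(s,t)=f(s)+f(t)-f(s+t).$$
This function is symmetric. By Lemma 1, it is positive and strictly increasing in each argument for $s,t>0$.

For $S=\{X_1,\dots,X_m\}$ and $j>m\ge1$, substituting (2) into (1) gives Table 1.

**Table 1.** Scores after $X_1,\dots,X_m$ have been selected. Empty sums are zero.

| Criterion | Score of $X_j$ | Score of $W$ |
|---|---|---|
| CMI | $g(s_1+\dots+s_m,\ s_j)$ | $0$ |
| JMI | $\frac1m\sum_{i=1}^m g(s_i,s_j)$ | $\frac1m\sum_{i=2}^m g(s_i,\frac12)$ |
| CIFE | $f(s_j)-\sum_{i=1}^m r(s_i,s_j)$ | $-\sum_{i=2}^m r(s_i,\frac12)$ |

**Theorem 2** (main result of Reference [1]). *In the model $\mathcal M_{k,\gamma}$:*

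*(a) CMI selects in the correct order for all $k$ and $\gamma$.*

*(b) For $\gamma=1$, JMI selects in the correct order for all $k$.*

*(c) For $\gamma<1$, JMI selects the active predictors in increasing order of index, but takes $W$ before $X_{k+1}$ for all large $k$. More precisely, there is a least $m=m_\gamma\ge1$ such that*
$$\sum_{i=2}^m g(s_i,\tfrac12)>\sum_{i=1}^m g(s_i,\gamma^{2m}),\tag{3}$$
*and $W$ is taken at step $m_\gamma+1$ whenever $k\ge m_\gamma$.*

*(d) For $\gamma=1$, CIFE takes $W$ before $X_{k+1}$ for all large $k$, and the PSR of stopped CIFE tends to $0$ as $k\to\infty$.*

### 4.2. Behavior of CMI

**Proof of (a).** In the first row of Table 1, the score of $X_j$ is positive and increasing in $s_j$, while that of $W$ is zero. Thus $X_{m+1}$ is selected next. □

### 4.3. Behavior of JMI

**Proof of (b).** Every remaining active predictor has score $g(1,1)$. This exceeds the score $\frac{m-1}m\,g(1,\frac12)$ of $W$. □

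**Proof of (c).** Whether or not $W$ has been selected, the score of $X_j$, $j\ge2$, is the average of $g(s,s_j)$ over the strengths $s$ of the selected predictors. It increases with $s_j$, so the active predictors enter in order. Consequently, $W$ enters after the first $m\le k$ for which (3) holds, if there is one. For $m\ge2$, Lemma 1 gives
$$\frac1m\sum_{i=2}^m g(s_i,\tfrac12)\ge\frac{g(1,\frac12)}2>0,\qquad \frac1m\sum_{i=1}^m g(s_i,\gamma^{2m})<\frac{\gamma^{2m}}8 .$$
Hence (3) holds as soon as $m\ge2$ and $\gamma^{2m}\le4g(1,\frac12)$. □

### 4.4. Behavior of CIFE for $\gamma=1$

**Proof of (d).** Put $a=r(1,1)$ and $b=r(1,\frac12)$, so that $a>b>0$. Table 1 gives
$$CIFE(X_j|S)=f(1)-ma,\qquad CIFE(W|S)=-(m-1)b.$$
Both scores tend to $-\infty$, and the second exceeds the first once $m>(f(1)-b)/(a-b)$. This bound does not depend on $k$, which proves the first assertion. Stopped CIFE never takes $W$ and terminates once $m\ge f(1)/a$. Its PSR is thus at most $\lceil f(1)/a\rceil/(k+1)$. □

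This completes the proof of Theorem 2.

**Remark 1.** The formula for $CIFE(W|S)$ printed in Section 4.4 of Reference [1] has $h(1)$ in its first term, where $h(1/\sqrt2)$ is needed because $W$ has strength $1/2$. The entry $-0.0057$ in Table 1(c) of that paper agrees with the corrected formula. After the correction, the comparison of slopes is the inequality $a>b$. It uses the strict decrease of $g(\cdot,t)$, and not only the monotonicity of $h$.

**Remark 2.** Lemma 1 also shows that $I(X_{m+1},Y|X_1,\dots,X_m)=g(s_1+\dots+s_m,s_{m+1})$ strictly decreases with $m$. In Reference [1], this was read from a figure.

### 4.5. Behavior of CIFE for $\gamma<1$: A Correction

Reference [1] infers from plots that $CIFE(X_{m+1}|S)>CIFE(W|S)$ for all $m$ and all $\gamma<1$, and claims that CIFE then selects in the correct order. Section 4.4 already refutes this. For $\gamma=1$ and a fixed large $m$, the opposite strict inequality holds. It persists for $\gamma<1$ close to $1$, because $f$ is Lipschitz by Lemma 1.

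To find the true range of validity, put
$$\rho(s)=4\,\mathbb E\operatorname{Var}(Y|\sqrt s\,Y+N),\qquad \Phi(\gamma)=\sum_{i=0}^\infty\big(1-\rho(\gamma^{2i})\big).$$

**Theorem 3.** *The equation $\Phi(\gamma)=1$ has a unique root $\gamma_*$ in $(0,1)$, and $3/4\le\gamma_*^2\le4/5$. In the model $\mathcal M_{k,\gamma}$:*

*(a) For $0<\gamma\le\gamma_*$ and every $k$, CIFE selects in the correct order and stopped CIFE has PSR equal to $1$.*

*(b) For $\gamma_*<\gamma<1$ and all large $k$, CIFE does not select the active predictors in increasing order of index. The PSR of stopped CIFE tends to $0$ as $k\to\infty$.*

We use two published facts. The first is Theorem 1 of Reference [6]: if $Z$ is independent of $N$ and $\mathbb EZ^2<\infty$, then
$$\frac{d}{ds}I(\sqrt s\,Z+N,Z)=\frac12\,\mathbb E\operatorname{Var}(Z|\sqrt s\,Z+N).$$
In particular, $f'=\rho/8$. The second is that $1/\cosh x$ is the characteristic function of a variable $\xi$ with density $1/(2\cosh(\pi x/2))$ and $\mathbb E\xi^2=1$ (Reference [11], Section XV.2).

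**Proof.** Let $\varphi$ be the standard normal density. The two conditional densities of $\sqrt s\,(Y-\frac12)+N$ given $Y$ are $p_\pm(x)=\varphi(x)e^{-s/8\pm x\sqrt s/2}$. Therefore
$$\rho(s)=\int\frac{2p_+p_-}{p_++p_-}\,dx=e^{-s/8}\,\mathbb E\frac1{\cosh(\sqrt s\,N/2)}=\mathbb E\,e^{-s(1+\xi^2)/8}.\tag{4}$$
The expression involving $\cosh$ is known; see, e.g., Reference [12], Appendix D. The last equality follows by writing $1/\cosh x=\mathbb Ee^{ix\xi}$ and averaging over $N$ first.

By (4), $\rho$ is positive, continuous and strictly decreasing, with $\rho(0)=1$ and $\rho(s)\ge1-s/4$. By Hölder's inequality, it is log-convex. The best affine predictor of $Y$ from $\sqrt s\,Y+N$ has mean squared error $1/(4+s)$, so $\rho(s)\le4/(4+s)$. Thus $s/5\le1-\rho(s)\le s/4$ on $[0,1]$. It follows that $\Phi$ is continuous and strictly increasing on $(0,1)$, with
$$\frac1{5(1-\gamma^2)}\le\Phi(\gamma)\le\frac1{4(1-\gamma^2)}.$$
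This proves the assertions about $\gamma_*$.

In Table 1, the CIFE score of $W$ is at most zero. That of $X_j$ is $C_m(s_j)$, where $C_m(t)=f(t)-\sum_{i=1}^m r(s_i,t)$. We have $C_m(0)=0$ and
$$8C_m'(t)=\rho(t)\big(1-A_m(t)\big),\qquad A_m(t)=\sum_{i=1}^m\left(1-\frac{\rho(s_i+t)}{\rho(t)}\right).\tag{5}$$
By log-convexity, $A_m(t)$ is nonincreasing in $t$. It is strictly increasing in $m$, and $A_m(0)\to\Phi(\gamma)$ as $m\to\infty$.

(a) Here $A_m(t)\le A_m(0)<1$, so $C_m$ is strictly increasing and positive on $(0,\infty)$. Hence, for each $m\le k$, the predictor $X_{m+1}$ has the largest score, and this score is positive.

(b) Since $\Phi(\gamma)>1$, there are $m_0$ and $\delta>0$ such that $A_{m_0}>1$ on $[0,\delta]$. Fix $m\ge m_0$ with $s_{m+1}\le\delta$. By (5), $C_m$ is strictly decreasing on $[0,s_{m+1}]$.

Let $k\ge m+1$ and suppose that the active predictors enter in order. At the step that selects $X_{m+1}$, the score of $X_j$, $j>m$, is $C_m(s_j)$ if $W$ has not been selected, and $C_m(s_j)-r(\frac12,s_j)$ if it has. In both cases $X_{m+2}$ has a strictly larger score than $X_{m+1}$, a contradiction.

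Finally, consider stopped CIFE. If $C_l(t)>0$, then $C_l'$ is positive somewhere in $(0,t)$. By (5) and the monotonicity of $A_l$, it is then positive on all of $[t,\infty)$. Thus, if any candidate has a positive score after $X_1,\dots,X_l$, the winner is $X_{l+1}$. Stopped CIFE therefore selects an initial segment of $X_1,X_2,\dots$. This segment has length at most $m$, because $C_m(s_j)<0$ for all $j>m$. Hence the PSR is at most $m/(k+1)$. □

## 5. Conclusions

In the model $\mathcal M_{k,\gamma}$, the results of Reference [1] for CMI, for JMI, and for CIFE with $\gamma=1$ follow from one lemma. An additional observation of strength $t>0$ brings a positive amount of information, at most $t/8$, and it brings strictly less when more has already been observed. The claim about CIFE for $\gamma<1$ requires a restriction. CIFE selects in the correct order for every $k$ if and only if $\gamma\le\gamma_*$, where $\sqrt3/2\le\gamma_*\le2/\sqrt5$. For $\gamma_*<\gamma\le1$, its stopped version selects a vanishing fraction of the active predictors as $k\to\infty$.
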